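# The Price of Local Features in Non-Parametric Learning to Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

In the latent-space Plackett–Luce model of Liu, Wu, Liu and Xia, kNN under the Kendall-tau distance is incorrect, and features built from other agents' rankings repair it. Those authors expected that *local* features, computed from an agent's own ranking, could not do the job. We determine how far this is true.

For each large $D$ we construct a near-uniform instance on which every local feature map into $\ell_1^D$ or $\ell_2^D$ misorders a near agent and an agent at distance $1/\mathrm{polylog}(D)$ with probability $\tilde\Omega(1/D)$. This holds however many alternatives are ranked, and even if the map knows their distribution. We then give local features with error $\tilde O(1/D)$, so the bound is tight up to logarithms. Serving all $n$ agents at resolution $1/\mathrm{polylog}(n)$ takes local features of dimension $n^{\Theta(1)}$. Polylogarithmic dimension suffices if queries and candidates may use different maps. The lower bound rests on the harmonicity of Plackett–Luce probabilities.

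## 1 Introduction

This paper studies a limit on feature engineering in the learning-to-rank model of Liu, Wu, Liu and Xia [1, 2]. There are $n$ agents and $m$ alternatives with latent positions in $[0,1]$. Agent $i$ reports a noisy ranking $R_i$ that favors nearby alternatives. The task is to find each agent's latent neighbors.

**The feature problem.** A standard approach maps each ranking to a vector $F(R_i)$ and runs kNN. Liu et al. show that one choice of $F$, which gives the Kendall-tau distance, is biased. Their remedy uses features that depend on all the rankings, and they suggest that local features are unlikely to suffice [1, Section 4]. Their theorem leaves open whether reweighting, normalizing, kernelizing or learning $F$ would remove the bias.

**Every local feature map makes errors.** We prove a lower bound for arbitrary maps $F$ into $\mathbb R^D$. At resolution $(\log D)^{-11}$, the probability of misordering two candidates is $\Omega(1/D)$ in $\ell_2$ and $\Omega(1/(D\log D))$ in $\ell_1$ (Theorem 3.1). If $D\le n^c$, then with high probability some agent receives a wrong neighbor set (Theorem 3.2). Neither bound improves as $m$ grows.

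**A matching algorithm.** We construct local features whose error probability at this resolution is $(\log D)^{O(1)}/D$ (Theorem 4.1). They need no knowledge of the distributions. The dimension required to answer all $n$ queries at resolution $(\log n)^{-11}$ is therefore as follows.

| Features | Dimension | Source |
|---|---|---|
| Global | $\mathrm{polylog}(n)$ | [1], after subsampling |
| Local, one map | between $n^c$ and $n^2\,\mathrm{polylog}(n)$ | Theorems 3.2 and 4.1 |
| Local, separate query and candidate maps | $\mathrm{polylog}(n)$ | Theorem 4.1 |

**Additional remarks.**

*Information and geometry.* The last row shows that the rankings contain enough information. The cost comes from expressing it as a distance between two values of the same map.

*The role of noise.* With deterministic preferences as in [3], the outcomes of $D$ disjoint pairwise comparisons are local features with error $e^{-\Omega(\beta^2D)}$ at resolution $\beta$. Plackett–Luce noise makes the best possible decay polynomial in $D$.

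## 2 Preliminaries

**Our model.** Let $\mathcal F$ be the set of densities on $[0,1]$ with values in $[0.9,1.1]$. The alternatives $Y=(y_1,\dots,y_m)$ are i.i.d. with density $f\in\mathcal F$. Unless their positions are specified, the agents are i.i.d. with a density in $\mathcal F$.

*Rankings.* An agent at $x$ sorts the alternatives by increasing
$$T_l=e^{|x-y_l|}E_l,$$
where the $E_l$ are standard exponentials, independent across alternatives and agents. This is the Plackett–Luce model of [1], with weights $e^{-|x-y_l|}$. Without conditioning on $Y$, each ranking is uniform on the symmetric group $S_m$.

*Uniform scores.* Put $\psi_x(s)=\mathbb E\exp(-se^{-|x-y_1|})$. The scores $Z_l=\psi_x(T_l)$ are i.i.d. uniform, and the ranking sorts them in decreasing order. For two agents, the score pairs $(Z_l,Z_l')$ are i.i.d. Their joint distribution function is the *copula* $\mathsf C$ of the two agents.

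**Our problem.** Following [1], an *$(\alpha,\beta)$-nearest neighbor set* of agent $i$ contains every other agent within $\alpha$ of $x_i$ and no agent farther than $\beta$. We call $\beta$ the resolution.

The letters $c,C$ denote positive absolute constants. Unnumbered constants may change between occurrences. None depends on $m$.

### 2.1 Local features and prior algorithms

A *local feature map* is any function $F:S_m\to\mathbb R^D$. For $p\in\{1,2\}$, write
$$d_F(R,R')=\|F(R)-F(R')\|_p^p .$$
The algorithm $F$-kNN returns either the agents within a threshold of the query, or the $k$ closest with ties broken toward smaller indices. The threshold or $k$ may depend on all the data. Special cases include Kendall-tau, both Spearman distances, their weighted versions, and cosine similarity of arbitrary embeddings.

Global-kNN [1] describes an agent by its Kendall-tau agreement with reference agents. By [1, Section 4], the population $\ell_1$ distance between two descriptions, averaged over the reference agent, lies between $c|x_i-x_j|^2$ and $C|x_i-x_j|$. By Hoeffding's inequality, $O(\beta^{-4}\log n)$ held-out reference agents therefore suffice when $m$ is large. We use this only for comparison.

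## 3 Incorrectness of kNN with local features

*Intuition.* Kendall-tau kNN fails because a more predictable agent can look closer to the query than an agent at the query's own position. A better map would have to make all positions about equally predictable. The following identity obstructs this.

**Fact 3.1.** Let $P_r(\pi)$ be the probability of ranking $\pi$ when the alternatives are at distances $r=(r_1,\dots,r_m)$ from the agent. With $\partial_l=\partial/\partial r_l$,
$$\sum_l\partial_l\big(e^{r_l}\partial_lP_r(\pi)\big)=0 .$$

**Proof.** In the variables $u_l=e^{-r_l}$, the operator is $\sum_lu_l\partial_{u_l}^2$. The probability is the integral of $\prod_lu_le^{-u_lt_l}$ over the cone $0<t_{\pi(1)}<\dots<t_{\pi(m)}$. We have
$$u\,\partial_u^2(ue^{-ut})=-\partial_t(t^2ue^{-ut}).$$
The vector field $(t_1^2,\dots,t_m^2)$ is tangent to every wall of the cone, so the divergence theorem gives zero. $\square$

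Thus the mean of any feature vector is harmonic, and its squared length grows on average when the distances diffuse. We choose $f$ so that moving the agent imitates this diffusion.

**Example 3.1.** Let $J\ge2$ be even and let $L_J$ be the Legendre polynomial of degree $J$. For $0<r\le\frac12$, set
$$f_J(\tfrac12\pm r)=1\pm a_J(r),\qquad a_J(r)=-\frac{e^r}{20J^2}\,L_J'(4r-1).$$
Since $|L_J'|\le J^2$ on $[-1,1]$, we have $f_J\in\mathcal F$.

Write $\delta_2=1/D$ and $\delta_1=1/(D\log D)$.

**Theorem 3.1.** For every large $D$ there is an even $J=\Theta(\log D)$ such that the following holds for $f=f_J$. For every $m$, every $p\in\{1,2\}$ and every $F:S_m\to\mathbb R^D$, there are intervals $I_1,I_2\subset[0,1]$ of length $D^{-2}$, more than $(\log D)^{-11}$ apart, such that
$$\Pr\big[d_F(R_1,R_3)\le d_F(R_1,R_2)\big]\ge c\,\delta_p$$
whenever $x_1,x_2\in I_1$ and $x_3\in I_2$.

We call this event an *inversion*.

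**Theorem 3.2.** There is $c>0$ such that, for every large $n$, some $f_J$ has the following property. For every $m$ and every local feature map of dimension at most $n^c$, with probability $1-o(1)$ there is an agent for which $F$-kNN does not return an $(n^{-1/2},(\log n)^{-11})$-nearest neighbor set. The $o(1)$ is uniform in $m$ and $F$.

**Interpreting the result.** The density is fixed before $F$ is chosen. The map may therefore depend on $f$, $m$ and $n$. Theorem 3.2 also covers a random map trained on unlimited independent data.

**Additional notation.** Let $\Phi$ map $S_m$ into the unit ball of a Euclidean space of any dimension. Let $\bar\Phi$ and $\operatorname{Var}\Phi=\mathbb E\|\Phi-\bar\Phi\|^2$ be its mean and variance under the uniform distribution. Define
$$\mu(r)=\sum_\pi P_r(\pi)\,(\Phi(\pi)-\bar\Phi),\qquad \mu_x=\mu(|x-y_1|,\dots,|x-y_m|),$$
$$K(x,x')=\mathbb E\langle\mu_x,\mu_{x'}\rangle,\qquad N(x)=K(x,x).$$
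Then $\mathbb E\mu_x=0$, and two distinct agents at $x,x'$ satisfy
$$\mathbb E\langle\Phi(R),\Phi(R')\rangle=\|\bar\Phi\|^2+K(x,x').$$
The function $N$ measures predictability. Finally, with $r$ uniform on $[0,\frac12]^m$, put
$$q(t)=\sum_l\mathbb E\big[\partial_l\|\mu(r)\|^2\mid r_l=t\big],\qquad w(t)=e^tq(t).$$

The next lemma supplies the estimates that are uniform in $m$. It is proved in Appendix A.

**Lemma 3.3.**

1. For all $f\in\mathcal F$ and all $x,x'$, we have $|K(x,x')|\le\frac19\operatorname{Var}\Phi$.
2. For $f=f_J$, the function $K$ is smooth on the triangle $\frac12\le x\le x'\le\frac12+\frac12J^{-2}$. There, $|\partial^\gamma K|\le\gamma!\,(C_1J^2)^{|\gamma|}$ for all multi-indices with $|\gamma|\le J+1$, where $C_1\ge1$.
3. For every $J$, the function $w$ is uniformly within $Ce^{-cJ}$ of a polynomial of degree at most $J$ on $[0,\frac12]$.

### Step 1: Predictability increases at the midpoint

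**Lemma 3.4.** For $f=f_J$, we have $N'(\frac12)\ge0.9J^{-2}N(\frac12)-Ce^{-cJ}$.

**Proof.** Suppose that $f(\frac12\pm r)=1\pm a(r)$. The distances $r_l=|y_l-\frac12|$ are uniform on $[0,\frac12]$, and $\mathbb E[\operatorname{sign}(y_l-\frac12)\mid r_l]=a(r_l)$. Differentiating under the expectation gives
$$N'(\tfrac12)=-2\int_0^{1/2}a(t)q(t)\,dt. \tag{1}$$
By Fact 3.1,
$$\sum_l\partial_l\big(e^{r_l}\partial_l\|\mu\|^2\big)=2\sum_le^{r_l}\|\partial_l\mu\|^2.$$
Average this over $[0,\frac12]^m$ and apply the Poincaré inequality on that cube. We obtain
$$w(\tfrac12)-w(0)=\mathbb E\sum_le^{r_l}\|\partial_l\mu\|^2\ge4\pi^2N(\tfrac12). \tag{2}$$
For a polynomial $P$ of degree at most $J$, integration by parts and orthogonality give
$$\int_0^{1/2}L_J'(4t-1)P(t)\,dt=\tfrac14\big(P(\tfrac12)-P(0)\big).$$
Hence (1) and Lemma 3.3(3) yield
$$N'(\tfrac12)=\frac{w(\frac12)-w(0)}{40J^2}+O(e^{-cJ}).$$
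Now apply (2). $\square$

### Step 2: A distant agent is as similar, on average, as a near one

Let $\ell=1/(8C_1J^2)$ and $I=[\frac12,\frac12+\ell]$. Derivatives of $K$ are taken on the triangle $\{(x,x')\in I^2:x\le x'\}$.

For fixed $m$, the map $x\mapsto\mu_x$ is Lipschitz. So $N(x)+N(x')-2K(x,x')$ vanishes to second order on the diagonal, and both first partial derivatives of $K$ equal $N'/2$ there. Taylor's formula and Lemma 3.3(2) then give
$$\big(\mathbb E\|\mu_x-\mu_{x'}\|^2\big)^{1/2}\le CJ^2|x-x'|\qquad(x,x'\in I). \tag{3}$$

**Proposition 3.5.** There are $c_2,c_3>0$ such that, for large even $J$, for $f=f_J$ and for every $\Phi$, some $x,x'\in I$ satisfy
$$|x-x'|=c_2J^{-10},\qquad K(x,x')\ge K(x,x)-e^{-c_3J}.$$

**Proof.** Put $\beta=c_2J^{-10}$ and $M=\max_IN$, so that $|K|\le M$ on $I^2$. If $2M\le e^{-c_3J}$, any pair at distance $\beta$ works. Assume otherwise. Choose $c_3$ so small that $4^{-J}$ and the error term in Lemma 3.4 are $o(J^{-2}M)$.

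Let $P$ be the Taylor polynomial of $K$ of degree $J$ at $(\frac12,\frac12)$. By Lemma 3.3(2), the derivatives of $K-P$ of orders $0,1,2$ are at most $J^C8^{-J}=O(4^{-J})$ on the triangle.

We use the following Markov inequality [16]. On a convex body of minimal width $h$, a polynomial of degree at most $J$ satisfies $\|\nabla P\|_\infty\le4J^2h^{-1}\|P\|_\infty$. Applying it twice bounds all second derivatives of $K$ by
$$B=CJ^4\ell^{-2}M\le CJ^8M.$$

Suppose the proposition fails. Then $K(x,x+\beta)<\min\{N(x),N(x+\beta)\}$ whenever $[x,x+\beta]\subset I$. Taylor's formula gives $N'(x)\le B\beta$ and $N'(x+\beta)\ge-B\beta$. Since $|N''|\le4B$, it follows that
$$|N'|\le5B\beta\le Cc_2J^{-2}M\quad\text{on }I.$$
In particular $N(\frac12)\ge M/2$. Lemma 3.4 then gives $N'(\frac12)\ge0.4J^{-2}M$. This is a contradiction when $c_2$ is small. $\square$

### Step 3: From averages to inversions

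Distances in $D$ dimensions cannot all be nearly equal. The next lemma, proved in Appendix A.4, makes this quantitative.

**Lemma 3.6.** Let $D\ge2$, let $X,X'$ be i.i.d. with finite support in $\mathbb R^D$, and put $d=\|X-X'\|_p^p$. If $\mathbb Ee^{-d}\in[0.2,0.92]$, then $\mathbb E\operatorname{Var}(e^{-d}\mid X)\ge c\,\delta_p$.

**Proof of Theorem 3.1.** Let $J$ be the least even integer with $e^{-c_3J}\le D^{-2}$.

*Case 1: $F$ is constant on at least half of $S_m$.* Apply Lemma 3.3(1) to the indicator of such a set. For any positions, $R_2$ and $R_3$ both lie in it with probability at least $\frac14-\frac1{36}$. This event is an inversion.

*Case 2: otherwise.* Two independent uniform rankings have equal features with probability less than $\frac12$. We may therefore rescale $F$ so that $\kappa=e^{-d_F}$ has mean $\frac12$ on such a pair. Rescaling does not change inversions.

The Laplace and Gaussian kernels are positive semidefinite. Hence $\kappa(R,R')=\langle\Phi(R),\Phi(R')\rangle$ for unit vectors $\Phi(R)$, and $\|\bar\Phi\|^2=\operatorname{Var}\Phi=\frac12$.

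Take $x,x'$ from Proposition 3.5. Choose subintervals $I_1\ni x$ and $I_2\ni x'$ of $I$, each of length $D^{-2}$. For large $D$ they are more than $(\log D)^{-11}$ apart. Let
$$\Delta=\kappa(R_1,R_2)-\kappa(R_1,R_3)\in[-1,1].$$
Proposition 3.5 and (3) give
$$\mathbb E\Delta\le CJ^2D^{-2}. \tag{4}$$

Next we bound $\mathbb E\Delta^2$ from below. The rankings are independent given $Y$, so
$$\mathbb E\Delta^2\ge V(x_1,x_2):=\mathbb E\operatorname{Var}\big(\kappa(R_1,R_2)\mid R_1,Y\big).$$
First take $x_1=x_2=x$. Lemma 3.3(1) gives $N(x)\le\frac1{18}$, so $\|\mu_x\|\le\frac14$ with probability at least $\frac19$. For such $Y$,
$$\mathbb E[\kappa(R_1,R_2)\mid Y]=\|\bar\Phi+\mu_x\|^2\in[0.2,0.92].$$
Lemma 3.6, applied conditionally on $Y$, gives $V(x,x)\ge c\delta_p$.

For an agent at $z$, put $\nu_z=\mathbb E[\Phi(R)\mid Y]$ and $\Theta_z=\mathbb E[\Phi(R)\otimes\Phi(R)\mid Y]$. Then
$$V(x_1,x_2)=\mathbb E\big\langle\Theta_{x_1},\ \Theta_{x_2}-\nu_{x_2}\otimes\nu_{x_2}\big\rangle .$$
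Inequality (3) applies to both $\Phi$ and $\Phi\otimes\Phi$. Hence $V(x_1,x_2)\ge c\delta_p-CJ^2D^{-2}$ for all $x_1,x_2\in I_1$.

Since $J^2D^{-2}=o(\delta_p)$, combining this with (4) gives
$$\Pr[\Delta<0]\ge\tfrac12\big(\mathbb E|\Delta|-\mathbb E\Delta\big)\ge\tfrac12\big(\mathbb E\Delta^2-\mathbb E\Delta\big)\ge c\delta_p.\qquad\square$$

### Step 4: From one triple to the population

All agents rank the same alternatives. We must therefore exclude the possibility that inversions occur only for rare $Y$.

**Proof of Theorem 3.2.** Pad $F$ with zeros so that $D=\lfloor n^c\rfloor$, and apply Theorem 3.1. Form $\lfloor n/3\rfloor$ disjoint triples $(i,j,k)$ of agents with $k<j$. Call a triple *placed* if
$$x_i,x_j\in I_1,\qquad |x_i-x_j|\le n^{-1/2},\qquad x_k\in I_2.$$
For $c\le\frac14$ this has probability $\Omega(D^{-4}n^{-1/2})$. If a placed triple has an inversion, every possible output for $i$ that contains $j$ also contains $k$. So the output for $i$ is wrong.

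Let $g(Y)$ be the probability of an inversion given $Y$ and given that the triple is placed. Since $\mathbb Eg=\Omega(\delta_p)$, the set $A=\{g\ge D^{-2}\}$ has probability at least $D^{-2}$ for large $D$.

Compare two configurations $Y$ and $Y'$. The rates of corresponding exponential variables have ratio $\lambda\in[1/e,e]$, with $|\log\lambda|\le|y_l-y_l'|$. The $3/2$-moment of their likelihood ratio is
$$\frac{2\lambda^{3/2}}{3\lambda-1}\le\exp(C\log^2\lambda).$$
Hölder's inequality, applied to the $3m$ variables of the triple, gives
$$g(Y)\le g(Y')^{1/3}\exp\big(C\|Y-Y'\|_2^2\big). \tag{5}$$

For sets $A,B$ at Euclidean distance at least $t$, the standard Gaussian measure satisfies $\Pr[A]\Pr[B]\le e^{-t^2/4}$ [12]. The same holds for $Y$, which is a 1-Lipschitz image of a standard Gaussian vector. Take $t^2=12\log D$. Then $Y$ is within $t$ of $A$ with probability at least $1-1/D$, and in that case (5) gives $g(Y)\ge D^{-C}$.

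Given such a $Y$, the triples are independent. Each is placed and inverted with probability at least $D^{-C}n^{-1/2}$. If $c$ is small enough, some triple is placed and inverted with probability at least $1-e^{-n^{1/4}}$. $\square$

## 4 Nearest-neighbor with local features of near-optimal dimension

This section shows that the order $1/D$ in Theorem 3.1 is attained up to logarithms.

**Theorem 4.1.** Let $\beta,\delta\in(0,\frac13)$, let $p\in\{1,2\}$, and put $D_0=(\beta^{-1}\log(1/\delta))^C$. For $m\ge D_0$ there are a local feature map $F$ of dimension at most $D_0/\delta$ and a threshold $t_*$ with the following property. For every $f\in\mathcal F$ and any two agents at $x,x'$, with probability at least $1-\delta$:

- $d_F(R,R')\le t_*$ if $|x-x'|\le c\beta^{15}$;
- $d_F(R,R')>t_*$ if $|x-x'|>\beta$.

If the query and the candidate may use different maps, dimension $D_0$ suffices.

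Taking $\beta=(\log D)^{-11}$ matches Theorem 3.1 up to a factor $(\log D)^C$. Taking $\beta=(\log n)^{-11}$ and $\delta=1/(n^2\log n)$ gives the two local upper bounds in the introduction.

**Our algorithm and its intuition.** We first build a low-rank score that recognizes neighbors. The score is a signed combination of distances. We then use a coloring of the rankings to turn its negative terms into true distances.

**Step 1: A low-rank score.** For the copula of two agents, with subscripts denoting partial derivatives, define
$$W(a,b)=\mathsf C_1(a,b)\,\mathsf C_2(a,1)-\mathsf C_2(a,b)\,\mathsf C_1(1,b).$$
Agents at the same position have an Archimedean copula [14], and $W$ vanishes for such copulas [10]. Appendix B proves a quantitative converse.

**Lemma 4.2.** For $f\in\mathcal F$, the second derivatives of $\mathsf C$ are bounded by $C$ on $[\frac12,1]^2$. In $L^2$ of that square,
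$$c_4|x-x'|^{15}\le\|W\|\le C|x-x'|.$$

Let $h$ be a small constant multiple of $\beta^{15}$, rounded so that $1/h$ is an even integer. Let $m_0=\lceil Ch^{-4}\log(1/(h\delta))\rceil$. For $l\le m_0$, let $\hat Z_l$ be the fraction of the first $m_0$ alternatives that the agent ranks no higher than $l$. Put
$$\hat{\mathsf C}(a,b)=\frac1{m_0}\sum_{l\le m_0}\mathbf 1[\hat Z_l\le a]\,\mathbf 1[\hat Z_l'\le b].$$
Define $\hat W$ from $\hat{\mathsf C}$ using backward difference quotients of step $h$. The score is
$$\sigma(R,R')=h^2\sum_{a,b\in h\mathbb Z\cap(1/2,1]}\hat W(a,b)^2 .$$

Exchanging the agents replaces $\hat W(a,b)$ by $-\hat W(b,a)$, so $\sigma$ is symmetric. It is a linear combination of $O(h^{-2}m_0^4)$ products $\mathbf 1_A(R)\mathbf 1_B(R')$.

After symmetrization, each product is a symmetric function on the four atoms generated by $A$ and $B$. It is therefore a combination of at most ten products $g(R)g(R')$ with Boolean $g$. For Boolean values, $2gg'=g+g'-|g-g'|$. We conclude that
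$$\sigma(R,R')=\sum_{i\le D_1}\lambda_i\,|g_i(R)-g_i(R')|+\zeta(R)+\zeta(R') \tag{6}$$
for Boolean functions $g_i$, real numbers $\lambda_i$, a real function $\zeta$, and $D_1=O(h^{-2}m_0^4)$.

**Step 2: Coloring.** Let $k=\lceil\log_2(4/\delta)\rceil$. Fix $k^2$ disjoint pairs of alternatives, in $k$ groups of $k$ pairs. The *color* $\gamma(R)\in\mathbb F_2^k$ lists the parity of the comparison outcomes in each group.

Let $v_\gamma=(\langle\gamma,\omega\rangle)_{\omega\in\mathbb F_2^k\setminus\{0\}}\in\{0,1\}^{2^k-1}$. Distinct vectors $v_\gamma$ differ in exactly $2^{k-1}$ places. Let $e_\gamma$ be the standard basis vectors of $\mathbb R^{2^k}$.

> **Algorithm 1: Colored-kNN.**
> For each ranking $R$, compute $\gamma=\gamma(R)$. Let $F(R)$ be the concatenation of:
> 1. $\lambda_i^{1/p}g_i(R)$, for each $i$ with $\lambda_i\ge0$;
> 2. $|\lambda_i|^{1/p}\,(v_\gamma\oplus g_i(R))$, for each $i$ with $\lambda_i<0$, where $\oplus$ adds the bit to every coordinate modulo 2;
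> 3. $(\zeta(R)+\max|\zeta|)^{1/p}\,e_\gamma$.
>
> For query $i$, return $\{j\ne i:d_F(R_i,R_j)\le t_*\}$.

**Proof of Theorem 4.1.** *The score is accurate.* By the Dvoretzky–Kiefer–Wolfowitz inequality, both agents have $|\hat Z_l-Z_l|\le h^2$ for all $l\le m_0$, except with probability $4e^{-2m_0h^4}$. Apply Hoeffding's inequality to the true scores at the grid points shifted by $\pm(h^2,h^2)$. Copulas are 1-Lipschitz in each variable. So with probability at least $1-\delta/2$, we have $|\hat{\mathsf C}-\mathsf C|\le3h^2$ at all grid points of $[\frac12,1]^2$.

The bound on second derivatives then gives $\big|\sqrt\sigma-\|W\|\big|\le Ch$. By Lemma 4.2, comparing $\sqrt\sigma$ with $c_4\beta^{15}/2$ separates the two cases of the theorem.

*Colors rarely agree.* Encode comparison outcomes by $\pm1$. Given $Y$, an outcome has mean at most $\tanh\frac12$ in absolute value. So the product of two agents' outcomes on one pair has mean at most $\frac14$ in absolute value. Different pairs are independent. The two colors therefore agree with probability at most
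$$2^{-k}(1+4^{-k})^k\le\delta/2.$$

*For different colors, the distance is the score plus a constant.* The three kinds of block contribute, respectively,
$$\lambda_i|g_i(R)-g_i(R')|,\qquad|\lambda_i|\big(2^{k-1}-|g_i(R)-g_i(R')|\big),\qquad\zeta(R)+\zeta(R')+2\max|\zeta|.$$
By (6), $d_F=\sigma+t_0$ for a constant $t_0$. Set $t_*=t_0+(c_4\beta^{15}/2)^2$. The dimension is at most $(D_1+1)2^k\le D_0/\delta$.

With two maps, take $k=1$, give queries color $0$, and give candidates color $1$. The colors then always differ, and the dimension is at most $D_0$. $\square$

## 5 Additional related work

**Preference completion.** Katz-Samuels and Scott [3] prove consistency of a nearest-neighbor method for deterministic preferences. The closest work is [1] and its conference version [2], from which we take the model and the question. Their negative result concerns the expected Kendall-tau distance. Proposition 3.5 concerns every positive semidefinite kernel on rankings, including the Kendall and Mallows kernels [11]. We know of no earlier lower bound for arbitrary features in this model.

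**Embedding dimension.** Lower bounds are known for realizing a prescribed finite system of distance comparisons [5, 6, 7]. Neyshabur et al. [13] show that two hash maps can be exponentially more compact than one. Those results concern chosen comparison patterns, whereas ours must be generated by a one-dimensional Plackett–Luce model. Our color blocks are in the spirit of the polar-pair gadgets of [7]. The $\ell_1$ case of Lemma 3.6 is a distributional relative of the $O(D\log D)$ bound on equilateral sets of Alon and Pudlák [4].

**Probabilistic tools.** We regard Fact 3.1 as classical. The reciprocal extinction time of a Feller diffusion [9] is exponential, so independent Feller diffusions die out in reverse Plackett–Luce order. See [8] for Plackett–Luce as a model of elimination orders. Appendix A uses tensorization as in the theory of maximal correlation [17], and (5) is a dimension-free Harnack inequality in the style of [15].

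## 6 Concluding remarks

At resolution $(\log D)^{-11}$, the optimal worst-case inversion probability of $D$-dimensional local features is $1/D$ up to logarithmic factors, once $m\ge(\log D)^C$. This confirms the expectation of Liu et al. for compact features. It also shows that the expectation fails if polynomial dimension or a second map is allowed.

**Generalization.** The lower bounds apply to partial rankings obtained by restricting all agents to a fixed subset, or by keeping only their top entries. Both operations can be absorbed into $F$. Replacing $20$ in Example 3.1 by a larger constant brings the density arbitrarily close to uniform and changes only constants.

**Limitation.** The hard density depends on $D$ through $J$. We prove no lower bound for the exactly uniform density, for constant resolution, or for norms other than $\ell_1$ and $\ell_2$. For Kendall-tau itself, the constant bias found in [1] is larger than the bias we obtain for general maps. The exponents $11$ and $15$ are not optimized, and the exact exponent of $n$ in Theorem 3.2 remains open.

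## A Missing analysis for the lower bound

### A.1 Proof of Lemma 3.3(1)

A ranking is a fixed function of its uniform scores. So $\Phi-\bar\Phi$ defines a function $\varphi$ on $[0,1]^m$ that depends on neither $x$ nor $f$.

Write its Hoeffding decomposition as $\varphi=\sum_{S\ne\emptyset}\varphi_S$. Here $\varphi_S$ depends on the variables in $S$ and has mean zero in each of them, and $\sum_S\|\varphi_S\|^2=\operatorname{Var}\Phi\le1$. For a possibly complex operator $Q$ on $L^2[0,1]$, define the polynomial
$$\mathcal K(Q)=\sum_{S\ne\emptyset}\langle\varphi_S,Q^{\otimes|S|}\varphi_S\rangle .$$
Then
$$|\mathcal K(Q)|\le\|Q\|\operatorname{Var}\Phi\qquad\text{whenever }\|Q\|\le1. \tag{7}$$

Let $\rho_{x,x'}$ be the copula density, and let $Q_{x,x'}$ be the operator with kernel $\rho_{x,x'}-1$. The score pairs are i.i.d., so $K(x,x')=\mathcal K(Q_{x,x'})$. It remains to show that $\|Q_{x,x'}\|\le\frac19$.

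For a bounded mean-zero function $h$, let $h_x(y)=\mathbb E[h(Z_1)\mid y_1=y]$. The derivative in $y$ of the log-density of $T_1$ is $\pm(1-E_1)$, which has mean zero and variance one. By Cauchy–Schwarz,
$$h_x'(y)^2\le\operatorname{Var}(h(Z_1)\mid y_1=y).$$
The Poincaré constant of $f$ is at most $1.1/(0.9\pi^2)<\frac18$. Hence
$$\mathbb Eh_x^2\le\tfrac18\big(\|h\|^2-\mathbb Eh_x^2\big),$$
that is, $\mathbb Eh_x^2\le\frac19\|h\|^2$. For mean-zero $h,g$ we have $\langle h,Q_{x,x'}g\rangle=\mathbb E[h_xg_{x'}]$. Both $Q_{x,x'}$ and its adjoint annihilate constants, so the norm bound follows. $\square$

### A.2 Proof of Lemma 3.3(2)

We use only that $f\in\mathcal F$ and the following property:

> (R) The restriction of $f$ to $(\frac12,\frac12+J^{-2}]$ extends holomorphically to the disc $|y-\frac12|\le J^{-2}$, with modulus at most $5$.

The density $f_J$ satisfies (R). Indeed, repeated use of the one-variable Markov inequality gives $|L_J^{(j+1)}(-1)|\le J^{2j+2}$. Thus $|L_J'(4r-1)|\le e^4J^2$ for complex $|r|\le J^{-2}$.

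*Real estimates.* For $x\ge\frac12$, the weight $e^{-|x-y_1|}$ has a density bounded above and below on $[e^{-x},1]$. Hence, for $s\ge0$ and $0\le j\le3$,
$$|\psi_x^{(j)}(s)|\asymp\frac{\exp(-se^{-x})}{1+s},\qquad e^{-s}\le\psi_x(s)\le e^{-s/e}. \tag{8}$$
Put $s=\psi_x^{-1}(z)$, $t=\psi_{x'}^{-1}(z')$, $U=e^{-|x-y|}$ and $V=e^{-|x'-y|}$. Then
$$\rho_{x,x'}(z,z')=\frac{\int_0^1UVe^{-sU-tV}f(y)\,dy}{\psi_x'(s)\,\psi_{x'}'(t)}. \tag{9}$$

*Complex extension.* Fix $(x,x')$ in the triangle and $z,z'\in(0,1)$. For a small absolute constant $\eta$, put $\epsilon=\eta^2/(J^2+s+t)$. Consider complex $\xi,\xi'$ within $\epsilon$ of $x,x'$, and complex $\tilde s,\tilde t$ within $\eta$ of $s,t$.

Split each integral at the agents' positions, so that no absolute values remain. Then move these endpoints to $\xi,\xi'$ along straight segments, using (R). This defines holomorphic functions that agree with the original integrals when $(\xi,\xi')$ is a real point of the triangle.

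Consider $\psi_\xi(\tilde s)$ and its derivative in $\tilde s$. On the original real intervals, the integrands change by a factor $1+O(\eta^2+|\tilde s-s|)$. The added segments contribute $O(\eta^2e^{-s})$. By (8),
$$\psi_\xi(s)=z\,(1+O(\eta^2)),\qquad\psi_\xi'(\tilde s)=\psi_x'(s)\,(1+O(\eta)).$$
Consequently
$$\psi_\xi(\tilde s)-z=\psi_x'(s)(\tilde s-s)+O(\eta^2z),$$
and $|\psi_x'(s)|\ge z/e$. By Rouché's theorem, $\psi_\xi(\tilde s)=z$ has exactly one solution with $|\tilde s-s|<\eta$. This solution is holomorphic in $\xi$, and it is real for real $\xi$. The same holds for $\tilde t$.

On all paths, the integrand in the numerator of (9) has modulus at most $C\exp(-se^{-x}-te^{-x'})$. So $\rho_{\xi,\xi'}(z,z')$ is holomorphic on the polydisc of radius $\epsilon$, with modulus at most $C(1+s)(1+t)$.

*Derivatives of the operator.* Put $\lambda=1+\log(1/(zz'))$, so that $s+t\le e\lambda$. Cauchy's estimate gives
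$$|\partial^\gamma\rho_{x,x'}(z,z')|\le C\gamma!\,\lambda^2\big(C(J^2+\lambda)\big)^{|\gamma|}.$$
We have $\|\lambda\|_{L^j([0,1]^2)}\le Cj$. By dominated convergence, $Q_{x,x'}$ is smooth in Hilbert–Schmidt norm. Hölder's and Minkowski's inequalities give
$$\|\partial^\gamma Q_{x,x'}\|\le\gamma!\,(CJ^2)^{|\gamma|}\qquad(1\le|\gamma|\le J+1).$$

*Derivatives of $K$.* Let $\tilde Q$ be the Taylor polynomial of $Q$ of degree $J+1$ at $(x,x')$. Its constant term has norm at most $\frac19$. Hence $\|\tilde Q\|\le1$ on a complex polydisc of radius $1/(C_1J^2)$, and (7) gives $|\mathcal K(\tilde Q)|\le1$ there. At the center, $\mathcal K(\tilde Q)$ and $K$ have the same derivatives up to order $J+1$. Cauchy's estimate finishes the proof. $\square$

### A.3 Proof of Lemma 3.3(3)

We show that $q$ extends holomorphically, with an absolute bound, to a fixed complex neighborhood of $[0,\frac12]$. The claim then follows by truncating the Chebyshev series of $w$.

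Let $f(\frac12\pm r)=1\pm a(r)$, where $a$ is a sufficiently small multiple of an arbitrary polynomial. Then $f\in\mathcal F$, and (R) holds with $J=2$.

The objects $\psi=\psi_{1/2}$, $\rho=\rho_{1/2,1/2}$ and $Q=Q_{1/2,1/2}$ do not depend on $a$. Let $\mathcal L$ be the derivative of $\mathcal K$ at $Q$. This linear functional has norm at most $\sup_{j\ge1}j9^{1-j}=1$.

At $x=\frac12$,
$$\chi(s):=\partial_x\psi_x(s)=-2\int_0^{1/2}a(r)\chi_r(s)\,dr,\qquad\chi_r(s)=se^{-r}\exp(-se^{-r}).$$
By (9), $\rho_{x,x}=\psi_x''(s+t)/(\psi_x'(s)\psi_x'(t))$. Its derivative at $x=\frac12$, with $z,z'$ fixed, is
$$\Xi[\chi]=\rho\cdot\left(\frac{\chi''(s+t)+\psi'''(s+t)(\dot s+\dot t)}{\psi''(s+t)}-\frac{\chi'(s)+\psi''(s)\dot s}{\psi'(s)}-\frac{\chi'(t)+\psi''(t)\dot t}{\psi'(t)}\right),$$
where $\dot s=-\chi(s)/\psi'(s)$ and $\dot t=-\chi(t)/\psi'(t)$. This expression is linear in $\chi$.

Take a fixed bounded complex neighborhood of $[0,\frac12]$ on which $\operatorname{Re}e^{-r}\ge e^{-1/2}-0.1$. There, (8) gives $|\chi_r^{(j)}(s)|\le C(1+s)^2e^{0.1s}\psi(s)$ for $j\le2$. Therefore
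$$|\Xi[\chi_r]|\le C(1+s+t)^4e^{0.1(s+t)}.$$
This bound is square-integrable against $dz\,dz'=\psi'(s)\psi'(t)\,ds\,dt$, because $0.2<e^{-1/2}$. Identifying kernels with operators, we conclude that $r\mapsto\mathcal L(\Xi[\chi_r])$ is holomorphic and bounded by $C$ on the neighborhood.

The chain rule gives
$$N'(\tfrac12)=-2\int_0^{1/2}a(r)\,\mathcal L(\Xi[\chi_r])\,dr.$$
Compare this with (1). Since the polynomial was arbitrary, $q(r)=\mathcal L(\Xi[\chi_r])$ on $[0,\frac12]$. $\square$

### A.4 Proof of Lemma 3.6

Let $b=\mathbb Ee^{-d}$ and $v=\mathbb E\operatorname{Var}(e^{-d}\mid X)$. We may assume that $v$ is smaller than a suitable absolute constant.

The Efron–Stein inequality gives $\mathbb E(e^{-d}-b)^2\le2v$. Fix a value $x_0$ of $X'$ for which this bound holds conditionally. By Chebyshev's inequality, the ball $\{x:\|x-x_0\|_p^p\le\log10\}$ has probability at least $1-200v\ge\frac12$.

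From now on, condition both points on this ball. Then $d<10$ always. With $d_0=\log(1/b)\ge0.08$, we have
$$\mathbb E(d-d_0)^2\le Cv,\qquad\text{and hence}\qquad\mathbb Ed\ge0.04.$$

In both cases below we write $d=\|\Psi(X)-\Psi(X')\|^2$ for a map $\Psi$ into a Hilbert space. Let $\Sigma$ be the covariance operator of $\Psi(X)$. Centering $d$ in each variable is an orthogonal projection, and it produces $-2\langle\Psi(X)-\mathbb E\Psi,\Psi(X')-\mathbb E\Psi\rangle$. Thus
$$\operatorname{tr}\Sigma=\tfrac12\mathbb Ed\ge0.02,\qquad4\operatorname{tr}\Sigma^2\le Cv.$$

*Case $p=2$.* Take $\Psi(X)=X$. Then $\operatorname{tr}\Sigma^2\ge(\operatorname{tr}\Sigma)^2/D$, as required.

*Case $p=1$.* Translate so that every coordinate has median zero. Take
$$\Psi(X)=\big(\mathbf 1[\pm X_j>t]\big)_{j,\ \pm,\ 0<t<10},$$
with Lebesgue measure in $t$. Let $\pi_i(t)\le\frac12$, for $i\le2D$, be the corresponding tail probabilities.

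For $t'<t$, two indicators with the same index $i$ have covariance $\pi_i(t)(1-\pi_i(t'))\ge\pi_i(t)/2$. Hence
$$\operatorname{tr}\Sigma^2\ge\frac12\sum_i\int_0^{10}t\,\pi_i(t)^2\,dt .$$
Also $\operatorname{tr}\Sigma\le\sum_i\int\pi_i$, and the range $t\le0.01/D$ contributes at most $0.01$ to this sum. By Cauchy–Schwarz,
$$0.01\le\sum_i\int_{0.01/D}^{10}\pi_i(t)\,dt\le\big(2\operatorname{tr}\Sigma^2\big)^{1/2}\big(2D\log(1000D)\big)^{1/2}.$$
So $v\ge c/(D\log D)$. $\square$

## B Missing proofs for Colored-kNN

We prove Lemma 4.2. By symmetry, assume $\tau=x'-x\ge0$.

For $y$ with density $f$, put $U=e^{-|x-y|}$ and $V=\omega e^{-|x'-y|}$. The constant $\omega\in[e^{-\tau},e^\tau]$ is chosen so that $\mathbb EU=\mathbb EV$. It does not affect the copula. Define
$$S(s,t)=\mathbb Ee^{-sU-tV},\qquad\Lambda=\log(S_t/S_s),\qquad\Gamma(s,t)=\Lambda(s,t)-\Lambda(s,0)-\Lambda(0,t).$$
Then $\Lambda(0,0)=0$ and $|\Lambda|\le2\tau$.

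With $a=S(s,0)$ and $b=S(0,t)$, we have $\mathsf C(a,b)=S(s,t)$. For $a,b\in[\frac12,1]$, this change of variables and its inverse have uniformly bounded derivatives of each fixed order. This bounds the second derivatives of $\mathsf C$. The corresponding range of $(s,t)$ contains the square $\Omega=[0,\frac14]^2$.

The chain rule gives
$$W(a,b)=\mathsf C_1(a,b)\,\mathsf C_2(a,1)\,\big(1-e^{\Gamma(s,t)}\big).$$
So $|W|\asymp|\Gamma|\le6\tau$. This proves the upper bound and settles the case $\tau=0$.

For the lower bound, it suffices to show that
$$\|\Lambda_{st}\|_{C^1(\Omega)}\ge c\tau^3. \tag{10}$$
Indeed, $\Gamma_{st}=\Lambda_{st}$, and $\Gamma$ has bounded fourth derivatives. Comparing $\Gamma$ with its cubic Taylor polynomial on subsquares of side $h$ gives
$$\|\Gamma_{st}\|_{C^1(\Omega)}\le C\big(h^{-4}\|\Gamma\|_{L^2(\Omega)}+h\big).$$
Taking $h$ to be a small multiple of $\tau^3$ yields $\|\Gamma\|_{L^2(\Omega)}\ge c\tau^{15}$.

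**Proof of (10).** Put $\theta=V/U-1$ and $v=\mathbb E\theta^2$. The function $\theta(y)$ is constant on $[0,x]$ and on $[x',1]$. Between them it increases with slope of order one. Thus $|\theta|\le C\tau$ and $v\ge c\tau^3$. Also $\mathbb E[U\theta]=0$.

Let $\mathbb E_{s,t}$ denote expectation under the density proportional to $Ue^{-sU-tV}f$. Then $\Lambda=\log(1+\mathbb E_{s,t}\theta)$.

If (10) fails, some sequence of instances has $\|\Lambda_{st}\|_{C^1(\Omega)}=o(v)$. Pass to a subsequence along which $x$ and $x'$ converge and $f$ converges weak-* to a member of $\mathcal F$. The functions below are formed from Laplace transforms of bounded measures on a compact set. Their convergence therefore includes derivatives, and their limits are real-analytic.

*Case 1: the limiting positions differ.* In the limiting instance, $\Lambda_{st}=0$ on $\Omega$, and hence on $\mathbb R^2$. So
$$\Lambda(s,t)=\Lambda(s,0)+\Lambda(0,t).$$
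Take $(s,t)=-\lambda(a_1,a_2)$ with $a_1,a_2\ge0$, and let $\lambda\to\infty$. The tilted density concentrates at the maximizer of $a_1U+a_2V$. That maximizer is $x$ if $a_1>\omega a_2$, and $x'$ if $a_1<\omega a_2$.

Since $\theta(x)\ne\theta(x')$, the left side has two different limits among directions with $a_1,a_2>0$. The right side has the same limit in all these directions. This is a contradiction.

In the remaining cases $\tau\to0$. Put $\partial=\partial_t-\partial_s$. Then
$$\partial\Lambda=-\frac{\operatorname{Cov}_{s,t}(\theta,U\theta)}{1+\mathbb E_{s,t}\theta}=O(v),\qquad\partial^2\Lambda=O(\tau v).$$
The second bound holds because every term has at least three factors of $\theta$. Both bounds persist after differentiation in $s$. Moreover,
$$\Lambda_{st}=\Lambda_{ss}+(\partial\Lambda)_s,\qquad\partial\Lambda_{st}=(\partial\Lambda)_{ss}+(\partial^2\Lambda)_s .$$
Hence $\Lambda_{ss}=O(v)$ and $(\partial\Lambda)_{ss}=o(v)$ on $\Omega$. With $\vartheta=\theta/\sqrt v$, it follows that any limits of
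$$G_1(s)=\mathbb E_{s,0}\,\vartheta,\qquad G_2(s)=\operatorname{Cov}_{s,0}(\vartheta,U\vartheta)$$
are affine on $[0,\frac14]$, and therefore on $\mathbb R$.

*Case 2: the common limit is in $(0,1)$.* Since $\mathbb E[U\theta]=0$, the two constant values of $\theta$ have opposite signs and magnitudes of order $\tau$. Along a subsequence, $\vartheta$ converges boundedly almost everywhere to a step function $\vartheta_*$ with values $-b_1<0<b_2$.

The limit of $G_1$ is bounded, affine and zero at $s=0$, so it vanishes. Uniqueness of Laplace transforms gives $\mathbb E[\vartheta_*\mid U]=0$. Since $(\vartheta_*+b_1)(\vartheta_*-b_2)=0$, we get $\mathbb E[\vartheta_*^2\mid U]=b_1b_2$.

The limit of $G_2$ is therefore $b_1b_2\,\mathbb E_{s,0}U$. This function is bounded and strictly decreasing, so it is not affine. This is a contradiction.

*Case 3: the common limit is an endpoint.* We treat the endpoint $0$; the other is the same with left and right exchanged. By Cauchy–Schwarz,
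$$\mathbb E\big[|\vartheta|\,\mathbf 1_{y\le x'}\big]\le C\sqrt{x'}\to0.$$
Since $\mathbb E[U\vartheta]=0$, the constant value of $\vartheta$ on $[x',1]$ also tends to zero. So $\mathbb E|\vartheta|\to0$, and the probability measures $\vartheta^2f\,dy$ converge to the point mass at $0$.

The limit of $G_2$ is therefore $e^{-s}/\mathbb E[Ue^{-sU}]$. This function is positive and strictly decreasing on $\mathbb R$, so it is not affine. This last contradiction proves (10). $\square$
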